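# Exact MMOSPA Estimation in Time Polynomial in the Number of Targets for Particles Sampled From Independent, Weakly Overlapping Groups

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum mean optimal sub-pattern assignment (MMOSPA) estimate of $n$ targets from $N$ particles can be computed exactly in time polynomial in $N$. However, the exponent grows with $n$, and the problem is NP-hard in the plane. We prove that the dependence on $n$ is polynomial for sampled scenes at a constant signal-to-noise ratio. The state dimension is fixed, and the targets form independent groups of bounded size. Each group has a bounded density with Gaussian tails and a nondegenerate MMOSPA estimate of its own, near which the density is bounded below. The group sizes and centers are known, and the centers are separated by a large constant that depends on neither $n$ nor $N$. Given at least polylogarithmically many independent, equally weighted, unlabeled particles, a local search finds their exact MMOSPA estimate in polynomial time with probability at least $1-1/(nN)$. Under the same assumptions and with the same probability, deleting all groups beyond a polylogarithmic distance leaves the estimate of a group exactly unchanged.**

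***Index Terms*—Target tracking, OSPA distance, MMOSPA estimation, Wasserstein barycenter, average-case complexity, disagreement percolation.**

## I. Introduction

Consider a display that must show $n$ targets, given $N$ particles from their joint posterior. Once labels have been mixed, the particles cannot simply be averaged. The MMOSPA estimate [2], which is based on the OSPA metric [3], reorders the targets in every particle so that the scatter about the common mean is least, and reports that mean.

Suppose, for example, that the targets have independent Gaussian errors and that their means form a grid with fixed spacing. Two neighbors trade places in a particle with a small but constant probability. When $N$ is a large multiple of $\log n$, every pair of neighbors is likely to do so in some particle. Reordering one particle shifts the mean, which can change the best order of a second particle, which shifts the mean at another target. Gating does not split such a scene into independent problems. To exclude the exchanges altogether, the spacing would have to grow like $\sqrt{\log(nN)}$.

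Baum, Willett, and Hanebeck [1] compute the exact estimate of $d$-dimensional targets in time $\mathcal O((N(n!)^2)^{nd-1})$ from a hyperplane arrangement. They point to the number of targets as the remaining practical obstacle. The estimate is a Wasserstein barycenter restricted to $n$ equal atoms [4], and the construction in [5] makes it NP-hard already for three planar particles. The unrestricted barycenter is computable in polynomial time in fixed dimension [6], but it may have many more than $n$ atoms.

For many targets, one can use the alternating iteration of [2], which may stop at a local minimum, or a constant-factor approximation [7]. Mixon, Needham, and Willey [8] recently gave optimality certificates for means modulo a finite group. These cover data that can be aligned pairwise, and are proved to reach further for Gaussian data modulo sign. We know of no earlier exact polynomial-time guarantee for the grid example in dimension $d\ge2$.

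### A. Contribution

We give such a guarantee for a model that also allows closely spaced targets. The targets form independent groups of bounded size, with Gaussian tails and a nondegeneracy condition, and only the centers of different groups must be a constant distance apart (Assumption 1). With at least polylogarithmically many sampled particles, the following hold with high probability.

- The exact estimate is computable in time polynomial in both $n$ and $N$ (Theorem 1).
- The estimate of each group is determined exactly by a neighborhood of polylogarithmic radius (Theorem 2).

The reason is that the chain reactions described above die out. This would be easy to show at a point chosen independently of the particles. The estimate, however, depends on all particles, and ties are decided at the scale $1/N$. Our main tool (Theorem 3) says that the estimate on any $s$ groups can be treated as independent of any $N^{1/3}$ particles, at the price of a factor $C^s$ with $C$ independent of $n$ and $N$.

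The argument uses several known ideas. Comparing solutions through their clusters of disagreement comes from [9]. Correlation decay was used for near-optimal decisions in random networks in [10]. Convexity in a random linear term is a standard device for random-field models [11]. First-moment counts of exchanges appear in the study of geometric matchings [12].

### B. Overview

Section II states the model and the results. Section III estimates the probability of a near tie, and Section IV locates the estimate. Section V bounds the clusters of disagreement. Sections VI and VII prove the two main theorems. Section VIII treats Gaussian targets, and Section IX concludes.

## II. Problem Description

A joint state is a vector $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$ with $n\ge2$. An *assignment* is a permutation $\pi$, and $\pi x=(x_{\pi(1)},\dots,x_{\pi(n)})$. As in [1], we use $\mathrm{OSPA}(a,x)^2=\frac1n\min_\pi|a-\pi x|^2$, without cutoff. An assignment that attains the minimum is *optimal at* $a$.

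*Definition 1 (MMOSPA):* An MMOSPA estimate of the particles $x^1,\dots,x^N$ is a minimizer of
$$J(a)=\sum_{i=1}^N\min_\pi|a-\pi x^i|^2 .$$

A *labeling* $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$ has mean $M(\boldsymbol\pi)=\frac1N\sum_i\pi^ix^i$ and scatter $V(\boldsymbol\pi)=\sum_i|\pi^ix^i-M(\boldsymbol\pi)|^2$. We have
$$\sum_i|a-\pi^ix^i|^2=V(\boldsymbol\pi)+N|a-M(\boldsymbol\pi)|^2,\qquad V(\boldsymbol\pi)=\sum_i|x^i|^2-N|M(\boldsymbol\pi)|^2. \tag{1}$$
Thus $\min J=\min V=:V^*$. Every estimate is the mean of a minimizing labeling that is optimal at that estimate.

The targets are partitioned into $m$ groups. Group $j$ has $k_j\le k$ targets and a center $c_j\in\mathbb R^d$. Let $j(l)$ be the group of target $l$, and put $\mu_l=c_{j(l)}$. We write $a_{[j]}$ for the block of a vector that belongs to group $j$, and $\|a\|_\infty=\max_j|a_{[j]}|$. For a set $T$ of groups, $a_T$ is the restriction to $T$, and $|a|_T=|a_T|$.

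*Assumption 1:* The following hold with parameters $B>0$, $0<\gamma<1$, and $\Lambda\ge1$.

- **(A1)** The blocks $x_{[j]}$ are independent, with densities at most $B\exp(-|x_{[j]}-\mu_{[j]}|^2)$.
- **(A2)** Distinct centers are at least $\Lambda$ apart.
- **(A3)** Each function $F_j(b)=\mathbb E\min_\pi|b-\pi x_{[j]}|^2$ has a minimizer $z_{[j]}$ with these properties:
  - Its points are at least $6\gamma$ apart.
  - $F_j(b)\ge F_j(z_{[j]})+\gamma\min_\pi|b-\pi z_{[j]}|^2$ for all $b$.
  - $F_j(b)-\gamma|b|^2$ is convex for $|b-z_{[j]}|\le2\gamma$.
  - The density of $x_{[j]}$ is at least $\gamma$ within distance $\gamma$ of $z_{[j]}$.

Inside a group, the density may be correlated and multimodal, and the targets may overlap heavily.

**Theorem 1:** For all $d,k,B,\gamma$ there are constants $\Lambda$ and $K$ with the following property. Let $N\ge K(1+\log n)^K$ particles be drawn independently from a distribution that satisfies Assumption 1. Algorithm 1 receives the centers, the group sizes, and the particles, with the targets of each particle in arbitrary order. It uses at most $(nN)^K$ arithmetic operations and comparisons. With probability at least $1-1/(nN)$, it returns the exact MMOSPA estimate of the particles.

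**Theorem 2:** Under the same hypotheses, the following holds for all $j$ simultaneously with probability at least $1-1/(nN)$. Delete from every particle the groups whose centers are farther than $(\log(nN))^K$ from $c_j$. Then the $k_j$ points of the MMOSPA estimate nearest to $c_j$ do not change.

*Remark 1 (Conventions):* The analysis uses the true labels, which the algorithm never sees. Constants $C$ depend only on $d,k,B,\gamma$. The symbol $\varepsilon$ denotes a positive quantity that depends on these parameters and on $\Lambda$, and tends to zero as $\Lambda\to\infty$. Both may change from line to line. Put
$$L=\lceil\log(nN)\rceil,\qquad Q=L^{d+2}.$$
We choose $\Lambda$ large and choose $K$ last. Hence $L$ exceeds any required constant, and $N$ exceeds any required power of $L$.

## III. Flips and Their Probabilities

Write $\xi=x-\mu$. Choose $C_0\ge1$ with $\mathbb E\exp(|\xi_{[j]}|^2/2)\le e^{C_0/4}$ for all $j$. A vector or block $a$ is *tame* if $\|a-\mu\|_\infty\le r_0:=5\sqrt{C_0}$.

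The function $\Phi_j(b)=\mathbb E\max_\pi\langle b,\pi x_{[j]}\rangle$ is convex, and $F_j(b)=|b|^2-2\Phi_j(b)+\text{const}$. If the points of $b$ are distinct, $\nabla\Phi_j(b)$ is the expected optimal ordering of $x_{[j]}$. By (A3), $(1-\gamma)|b|^2/2-\Phi_j(b)$ is also convex near $z_{[j]}$. Therefore
$$\nabla\Phi_j(z_{[j]})=z_{[j]},\qquad \nabla\Phi_j\text{ is }(1-\gamma)\text{-Lipschitz for }|b-z_{[j]}|\le2\gamma. \tag{2}$$
In particular, $\|z-\mu\|_\infty\le\sqrt{C_0}$. Every $a$ with $\|a-z\|_\infty\le2\gamma$ is tame, and its points are at least $2\gamma$ apart. The box
$$\mathcal B=\{a:\|a-z\|_\infty\le\gamma\}$$
contains at most one ordering of any vector.

An assignment *links* the groups $j(l)$ and $j(\pi(l))$ for each $l$. The *components* of an assignment, or of a pair of assignments, are the classes of groups connected by their links. An optimal assignment is optimal on every union of its components.

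Let $w(T)$ be the weight of a minimum spanning tree of $T$, with edge weights $|c_j-c_{j'}|^2$. Then $w(T)\ge\Lambda^2(|T|-1)$, and the centers in $T$ have diameter at most $w(T)$. For a permutation $\pi$ of the targets of $T$, put $w(\pi)=|\pi\mu-\mu|_T^2$.

*Definition 2 (Flip):* A *flip* $P=(T,\pi,\pi')$ consists of two different permutations of the targets of $T$ whose links together connect $T$. Its weight is $w(P)=w(\pi)+w(\pi')\ge w(T)$. It is *inner* if $|T|=1$ and *outer* otherwise. Its *support* consists of the groups $j(l)$ with $\pi(l)\ne\pi'(l)$.

For a particle $x$, put $f=(\pi'x-\pi x)_T$. Given tolerances $\tau_j\ge0$, the flip is *$(a,\tau)$-active* if
$$|\langle a_T,f\rangle|\le\sum_l\tau_{j(l)}|f_l| \tag{3}$$
and
$$|\xi_T|^2\ge w(P)/9. \tag{4}$$

The flip changes the assignment cost by $-2\langle a_T,f\rangle$, so (3) describes a near tie. It involves $a$ and $\tau$ only on the support. If $a$ is replaced by $a'$, an active flip stays active after $|a_{[j]}-a'_{[j]}|$ is added to each $\tau_j$. By (4), $|f|\le2|\xi_T|+\sqrt{2w(P)}\le7|\xi_T|$, so an active flip satisfies
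$$\sum_l|f_l|\le\sigma:=7\sqrt{k|T|}\,|\xi_T|. \tag{5}$$

*Lemma 1:* For fixed $A,\theta>0$, large $\Lambda$, and every $j$,
$$\sum_{T\ni j,\ |T|\ge2}A^{|T|}e^{-\theta w(T)}\le\varepsilon,\qquad \sum_{P\text{ outer},\ T\ni j}A^{|T|}e^{-\theta w(P)}\le\varepsilon.$$
Moreover, $\sum_\pi e^{-\theta w(\pi)/2}\le(2k)^{k|T|}$, where $\pi$ runs over the permutations of the targets of $T$.

*Proof:* By a packing bound, $\kappa=\sup_j\sum_{j'\ne j}e^{-\theta|c_j-c_{j'}|^2/2}$ tends to zero as $\Lambda\to\infty$. There are at most $4^s$ rooted plane trees with $s$ edges. The first sum is therefore at most $A\sum_{s\ge1}(4A\kappa)^s$, even with $\theta/2$ in place of $\theta$. Summing over each $\pi(l)$ separately bounds the last sum by $(k(1+\kappa))^{k|T|}$. The bound for flips follows from these two and from $w(P)\ge(w(T)+w(\pi)+w(\pi'))/2$. □

Call $\pi$ *cheap* on $T$ if $|a-\pi x|_T\le|a-x|_T+4\sqrt{k|T|}$ for some tame $a$.

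*Lemma 2:*

(a) If $\pi$ and $\pi'$, possibly equal, are cheap on $T$ and together connect $T$, then $|\xi_T|^2\ge(w(\pi)+w(\pi'))/9$.

(b) If $\pi$ is optimal on $T$ at a tame $a$, and $(T,\pi,\pi')$ satisfies (3) with tolerances at most 2, then this flip is active.

(c) Let $\pi,\pi'$ be optimal at $a,a'\in\mathcal B$, and let $\tau_j\ge|a_{[j]}-a'_{[j]}|$. Every component on which they differ is an $(a,\tau)$-active flip.

*Proof:* (a) The case $|T|=1$ is trivial. Otherwise, cheapness and the triangle inequality give $\sqrt{w(\pi)}\le2|\xi_T|+C\sqrt{|T|}$, and likewise for $\pi'$. The sum $w=w(\pi)+w(\pi')$ satisfies $|T|\le2w/\Lambda^2$. Hence $\sqrt w\le\sqrt8\,|\xi_T|+C\sqrt w/\Lambda$, which gives the claim.

(b) Put $p=|a-\pi x|_T$ and $p'=|a-\pi'x|_T$. Then $p'^2-p^2\le4\sum_l|f_l|\le4\sqrt{k|T|}(p+p')$. So both permutations are cheap, and (a) applies.

(c) Optimality gives $\langle a_T,f\rangle\le0\le\langle a'_T,f\rangle$. This implies (3) with the tolerances $|a_{[j]}-a'_{[j]}|\le2$. Now use (b). □

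*Lemma 3:* For a fixed $a$ with $\|a-z\|_\infty\le2\gamma$ and a fixed flip $P$,
$$\mathbb E[e^\sigma;\ P\text{ is }(a,\tau)\text{-active}]\le C^{|T|}e^{-w(P)/36}\,\bar\tau,$$
where $\bar\tau$ is the largest tolerance on the support of $P$.

*Proof:* We have $\sigma\le|\xi_T|^2/4+49k|T|$. Under (4), also $1\le\exp(|\xi_T|^2/4-w(P)/36)$. By (A1), it remains to bound the integral of $e^{-|\xi_T|^2/2}$ over the active set by $C^{|T|}\bar\tau$.

The quantity $\langle a_T,f\rangle$ is affine in $\xi_T$. Its gradient contains a difference of two distinct points of $a$, so it has norm at least $2\gamma$. On the shell $q-1\le|\xi_T|<q$, conditions (3) and (5) thus confine $\xi_T$ to a slab of width $Cq\sqrt{|T|}\,\bar\tau$. This shell contributes at most $e^{-(q-1)^2/4}C^{|T|}q\bar\tau$. Sum over $q\ge1$. □

Lemmas 1 and 3 show that outer flips are rare. Inner flips need not be rare, so we need a sharper bound for them. Let $b$ and $b+v/N$ be within $2\gamma$ of $z_{[j]}$. Put $e_v=v/|v|$, with $e_0=0$, and define
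$$\psi_j(b,v,x)=\max\langle e_v,y'-y\rangle.$$
Here $y$ and $y'$ range over the orderings of $x_{[j]}$ that are optimal at some point within $1/N$ of $b$ and of $b+v/N$, respectively.

*Lemma 4:* We have $\psi_j\ge0$. Moreover, $\psi_j=0$ unless an inner flip of group $j$ is active at $b$ with tolerance $(|v|+1)/N$. For some constant $0<\lambda\le1/2$,
$$\mathbb E[e^{\lambda\psi_j}-1]\le\frac{\lambda(1-\gamma/2)|v|+C}{N}.$$

*Proof:* Let $\psi^0$ be the value obtained from orderings that are optimal exactly at $b$ and $b+v/N$. Adding the two optimality inequalities gives $\psi^0\ge0$. If no inner flip is active at a point with tolerance $\tau$, the optimal ordering is constant within distance $\tau$ of that point. This proves the second statement. It also shows that $\psi_j=\psi^0$ unless an inner flip is active at $b$ or at $b+v/N$ with tolerance $1/N$.

We have $\psi_j\le2|\xi_{[j]}|\le\sigma$. So (2) and Lemma 3 give
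$$\mathbb E\psi_j\le\frac{(1-\gamma)|v|+C}{N},\qquad \mathbb E[\psi_j^2e^{\psi_j/2}]\le\frac{C(|v|+1)}N.$$
Use $e^u-1\le u+u^2e^u$ and take $\lambda$ small. □

## IV. Localization of the Estimate

### A. Typical Particle Sets

A set $T$ is *noisy* for a particle if $|T|\ge2$ and $|\xi_T|^2\ge w(T)/60$. Let $\Xi_j(x)$ be the largest value of $|\xi_T|^2$ over noisy sets $T\ni j$, or zero if there is none. A nonzero $\Xi_j$ is at least $\max(1,|\xi_{[j]}|^2)$.

Let $\pi$ be optimal at a tame point. By Lemma 2(a), each of its components with at least two groups is noisy. So $\{j\}$ is a component whenever $\Xi_j=0$, and in all cases
$$|(\pi x-\mu)_{[j]}|\le4\max\big(|\xi_{[j]}|,\sqrt{\Xi_j}\big). \tag{6}$$

By (A3), each block can be sampled as follows. With probability $\beta=\gamma(\gamma/\sqrt{kd})^{kd}$, it is *marked* and drawn uniformly from the cube of side $\gamma/\sqrt{kd}$ centered at $z_{[j]}$. Otherwise it is drawn from the remaining part of its density.

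Call block $j$ of a particle *inert* if it is marked and $\Xi_j=0$ for all possible values of the marked blocks of that particle. Inertness depends only on the marks and the unmarked blocks. At any $a\in\mathcal B$, every optimal assignment is the identity on an inert block. Indeed, $\{j\}$ is a component, and within it $|a_l-x_l|\le2\gamma$ while $|a_l-x_{l'}|\ge4\gamma$ for $l'\ne l$.

Let $\mathbb L_j=(kd)^{-1/2}\mathbb Z^{k_jd}$. Every point of $\mathbb R^{k_jd}$ is within distance 1 of this lattice.

*Lemma 5:* There is an event $\mathcal G$ of probability at least $1-(nN)^{-2}$ on which the following hold for all $j$.

- **(G1)** $\sum_i|\xi^i_{[j]}|^2\le C_0N$ and $\sum_i\Xi_j(x^i)\le\varepsilon N$. Every term of these sums is at most $CL$. Consequently, noisy sets and active flips have weight and diameter at most some $R=CL$.
- **(G2)** The sample version $\hat F_j$ of $F_j$ differs from $F_j$ by at most $\varepsilon$ on tame blocks.
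- **(G3)** $\sum_i\psi_j(b,v,x^i)\le(1-\gamma/2)|v|+CL$ for all $b\in\mathbb L_j/N$ and $v\in\mathbb L_j$ for which $\psi_j$ is defined.
- **(G4)** For all $a\in\mathcal B$ and integers $1\le t\le3N$, consider the $(a,t/N)$-active flips with $j\in T$. At most $Ct+CL^{d+1}$ particles have such a flip. If $X_i$ is the largest $\sigma$ of such an outer flip of particle $i$, or zero if there is none, then $\sum_iX_i\le\varepsilon t+CL^{d+1}$.
- **(G5)** Block $j$ is inert in at least $\beta N/2$ particles.
- **(G6)** Two labelings that do not differ by a common reordering have scatters at least $\exp(-(nN)^3)$ apart.

*Proof:* By (A1) and Lemma 1,
$$\mathbb E[e^{\Xi_j/4}-1]\le\sum_{T\ni j,\ |T|\ge2}e^{-w(T)/240}\,\mathbb Ee^{|\xi_T|^2/2}\le\varepsilon.$$
The exponential Markov inequality gives (G1). For (G2), apply Bernstein's inequality on a net of constant size. By (G1), $\hat F_j$ has a bounded Lipschitz constant on tame blocks. Property (G3) follows from Lemma 4 and a union bound over at most $mN^C$ triples $(j,b,v)$.

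For (G4), it suffices by (G1) to consider flips of weight at most $R$. Together they involve at most $CL^d$ groups near $j$. The corresponding blocks of $a$ have a $1/N$-net with $\exp(CL^{d+1})$ elements. At a net point with tolerance $(t+1)/N$, Lemmas 1 and 3 give $\mathbb Ee^{X_i}\le1+\varepsilon(t+1)/N$. They also bound the probability that a particle has an active flip by $C(t+1)/N$. Apply the exponential Markov inequality and a union bound.

For (G5), suppose that $T$ is noisy for some values of the marked blocks. Then the actual particle satisfies $|\xi_T|^2\ge w(T)/60-r_0^2|T|\ge w(T)/120$. As above, such a set $T\ni j$ exists with probability at most $\varepsilon$. So a block is inert with probability at least $\beta-\varepsilon$, and Chernoff's bound applies.

For (G6), expand the difference of the two scatters by (1). It contains a product of two coordinates $u,u'$ of different particles with coefficient $\pm2/N$. With all other coordinates fixed, it has the form $\pm\frac2N(u-p)(u'-p')+p''$. Distinguish whether $|u-p|\le\sqrt{N\delta}$. By (A1), the difference lies in $[-\delta,\delta]$ with probability at most $C\sqrt{N\delta}$. There are at most $(n!)^{2N}$ pairs of labelings. □

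### B. Coarse Localization

Define a starting point $a^0$ as follows. For each $j$, take from every particle the $k_j$ points nearest to $c_j$, and let $a^0_{[j]}$ be the MMOSPA estimate of these small particles. By [1], this takes $mN^{\mathcal O(kd)}$ operations after the points are selected.

*Lemma 6:* On $\mathcal G$, the following hold.

(a) If $\boldsymbol\pi$ is optimal at $a\in\mathcal B$, then $\|M(\boldsymbol\pi)-z\|_\infty\le\gamma-\gamma^2/2$.

(b) Every MMOSPA estimate has an ordering in $\mathcal B$.

(c) After reordering within groups, $a^0\in\mathcal B$.

*Proof:* (a) By (6) and (G1), $M(\boldsymbol\pi)_{[j]}$ is within $\varepsilon$ of an average of optimal orderings of the blocks $x^i_{[j]}$. This average is a subgradient of the sample version of $\Phi_j$ at $a_{[j]}$. By (G2), (2), and difference quotients with step $\sqrt\varepsilon$, it is within $C\sqrt\varepsilon$ of $\nabla\Phi_j(a_{[j]})$. That gradient is within $(1-\gamma)\gamma$ of $z_{[j]}$.

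(b) *Step 1: The estimate is tame.* Order an estimate $a$ so that $|a-\mu|$ is least. Let $D$ be the set of groups whose blocks are not tame. Obtain $a'$ by replacing these blocks with those of $\mu$.

Fix a particle and an assignment $\pi$ optimal at $a$. Let $U$ be the union of the components that meet $D$, and put $w=|\pi\mu-\mu|^2_U$ and $A=|a-\pi\mu|_U$. The ordering of $a$ gives $A\ge|a-\mu|_U$, and hence $\sqrt w\le2A$. Therefore
$$|a-\pi x|_U^2\ge A^2/2-|\xi_U|^2\ge r_0^2|D|/4+w/16-|\xi_U|^2.$$
At most $w/\Lambda^2$ groups of $U$ lie outside $D$, so
$$|a'-x|_U^2\le2|\xi_U|^2+2r_0^2w/\Lambda^2.$$
Using $a'$ with the identity on $U$ thus saves at least $r_0^2|D|/4-(3|\xi_U|^2-w/20)$.

A component containing $j\in D$ contributes at most $3(|\xi_{[j]}|^2+\Xi_j)$ to the term in parentheses. This is clear if the component is $\{j\}$ or is noisy, and otherwise its contribution is negative. Summing over the particles gives
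$$J(a)-J(a')\ge N|D|\,(r_0^2/4-3C_0-3\varepsilon).$$
The last factor is positive, so $D$ is empty.

*Step 2: Each block is close to $z_{[j]}$.* Replace $a_{[j]}$ by $z_{[j]}$. Reorder block $j$ optimally in the particles with $\Xi_j=0$, and keep the other assignments. By (6), each of the other particles causes an error of at most $C\,\Xi_j$. Since $J$ cannot decrease,
$$\hat F_j(a_{[j]})\le\hat F_j(z_{[j]})+\varepsilon. \tag{7}$$
By (G2) and (A3), some ordering of $a_{[j]}$ is within $\gamma$ of $z_{[j]}$.

(c) The selected points of a particle form a block within $|\xi_{[j]}|$ of $\mu_{[j]}$, so $a^0$ is tame. If they include a point of another group $j'$, then $|c_j-c_{j'}|\le|\xi_{[j]}|+|\xi_{[j']}|$, and $\{j,j'\}$ is noisy. Thus only particles with $\Xi_j>0$ are selected wrongly, and each changes the cost by at most $C\,\Xi_j$. Hence (7) holds for $a^0$. □

On $\mathcal G$, property (G6) now gives a unique estimate $a^*\in\mathcal B$. We denote its labeling by $\boldsymbol\pi^*$.

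### C. Fine Localization

If $\boldsymbol\pi$ is optimal at $a$, its *residual* is $N\|M(\boldsymbol\pi)-a\|_\infty$.

*Lemma 7:* On $\mathcal G$, let $\boldsymbol\pi,\boldsymbol\pi'$ be optimal at $a,a'\in\mathcal B$, with residuals at most $\rho$. Put $u_j=N|a_{[j]}-a'_{[j]}|$. Then
$$u_j\le\tfrac12\max_{|c_{j'}-c_j|\le R}u_{j'}+C(\rho+L^{d+1}). \tag{8}$$
In particular, $N\|a-a'\|_\infty\le C(\rho+L^{d+1})$.

*Proof:* Choose $b\in\mathbb L_j/N$ and $v\in\mathbb L_j$ such that $b$ and $b+v/N$ are within $1/N$ of $a_{[j]}$ and $a'_{[j]}$. Then
$$|v|\le2+2\rho+\sum_i\big\langle e_v,(\pi'^ix^i-\pi^ix^i)_{[j]}\big\rangle.$$
Consider the component of $j$ for the pair $\pi^i,\pi'^i$. The $i$th term vanishes unless this component is a flip. It is at most $\psi_j(b,v,x^i)$ for an inner flip and at most $\sigma$ for an outer flip.

Let $t$ be the least integer greater than the maximum in (8). By Lemma 2(c), the flips are $(a,t/N)$-active. So (G3) and (G4) bound the sum by $(1-\gamma/2)|v|+\varepsilon t+CL^{d+1}$. Take $\varepsilon\le\gamma/4$ and use $u_j\le|v|+2$. □

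## V. Clusters of Disagreement

Lemma 7 leaves polylogarithmically many undecided particles at every group, and their flips may still connect the whole scene. To go further, we must avoid the union bound over $a$ that was used in (G3) and (G4).

### A. Decoupling the Estimate From the Particles

**Theorem 3:** Assume the hypotheses of Theorem 1. Let $S$ be a set of groups, and let $I$ be a set of at most $N^{1/3}$ particle indices. For every measurable $h\ge0$,
$$\mathbb E[h(a^*_S,x^I);\ \mathcal G]\le C^{|S|}\sup_{a\in\mathcal B}\mathbb E\,h(a_S,x^I).$$

Intuitively, the inert blocks spread the estimate at the scale $N^{-1/2}$, and the particles in $I$ cannot move it farther than that.

*Proof:*

*Step 1: A random linear term.* Call a block *free* if it is inert, belongs to a group in $S$, and lies in a particle outside $I$. Condition on the marks and on all non-free blocks of the particles outside $I$. The free blocks are then independent and uniform, and $x^I$ is independent of them and has its original law.

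Let $s_{[j]}$ be the sum of the free blocks of group $j$, and let $p=d\sum_{j\in S}k_j$ be the dimension of $s$. We may assume that each $j\in S$ has at least $\beta N/4$ free blocks, since otherwise $\mathcal G$ fails. The coordinates of $s$ are independent, with unimodal densities bounded by $C/\sqrt N$.

Partition $\mathbb R^p$ into grid cubes $H$ of side $\sqrt N$, and let $q_H$ be the supremum of the density of $s$ on $H$. An upper Riemann sum of a unimodal density exceeds 1 by at most twice the mesh times the maximum. Applying this in each coordinate gives
$$\sum_Hq_HN^{p/2}\le C^p. \tag{9}$$

*Step 2: The estimate is an expanding function of $s$.* Fix $x^I$ as well, and extend $s$ by zero outside $S$. A labeling that is the identity on all free blocks has $NM=s+y$, where $y$ ranges over a finite set that does not depend on the free blocks.

Take two outcomes in $\mathcal G$, with estimates $a=(s+y)/N$ and $a'=(s'+y')/N$. By (1) and global optimality,
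$$|s+y|^2\ge|s+y'|^2,\qquad |s'+y'|^2\ge|s'+y|^2.$$
Adding gives $\langle s-s',y-y'\rangle\ge0$, and therefore $|s-s'|\le N|a_S-a'_S|$. So on $\mathcal G$, the vector $s$ is an $N$-Lipschitz function of $a^*_S$. It follows that the conditional law of $a^*_S$, restricted to $\mathcal G\cap\{s\in H\}$, has density at most $q_HN^p$.

*Step 3: Its range is small for all $x^I$ at once.* Take two outcomes in $\mathcal G$ with $s,s'\in H$, now allowing different values of $x^I$. Let $a,a'$ be their estimates. For the particles of the first outcome, build a labeling that is optimal at $a'$. Outside $I$, use the assignments of the second outcome. They remain optimal because only inert blocks differ. In $I$, use any assignments optimal at $a'$.

By (6) and (G1), the residual is at most $\|s-s'\|_\infty+C|I|\sqrt L\le C\sqrt N$. Lemma 7 gives $\|a-a'\|_\infty\le C/\sqrt N$. Thus, on $\mathcal G\cap\{s\in H\}$, the vector $a^*_S$ lies in a set $A_H$ of volume at most $(C/\sqrt N)^p$ that does not depend on $x^I$. We take $A_H$ inside the projection of $\mathcal B$.

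*Step 4: Integration.* The conditional expectation in question is at most
$$\sum_Hq_HN^p\int_{A_H}\mathbb E\,h(b,x^I)\,db.$$
Now use (9) and $p\le kd|S|$. □

We apply the theorem to sums of the following kind. Take a finite list of *items*, each with a set $T$ of groups and a value $u(a_S,x_T)\ge0$. A collection of items is *compatible* if their sets are pairwise disjoint. The empty collection is allowed. Put
$$Z=\prod_{i=1}^N\ \sum_{\mathcal C\text{ compatible}}\ \prod_{u\in\mathcal C}u(a^*_S,x^i).$$

*Corollary 1:* Suppose that, on $\mathcal G$, at most $N^{1/3}$ particles give a nonzero value to any item. Then
$$\mathbb E[Z;\mathcal G]\le C^{|S|}\exp\Big(N\sup_{a\in\mathcal B}\sum_u\mathbb E\,u(a_S,x)\Big).$$

*Proof:* Write the $i$th factor as $1+\varphi(a^*_S,x^i)$, and expand the product over sets $I$ of particles. On $\mathcal G$, only sets with $|I|\le N^{1/3}$ contribute. Theorem 3 gives the bound $C^{|S|}(1+\sup_a\mathbb E\varphi)^N$. For fixed $a$, compatible items are independent by (A1), so $1+\mathbb E\varphi\le\exp(\sum_u\mathbb Eu)$. □

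### B. All Clusters Are Small

Let $\boldsymbol\pi$ be optimal at $a\in\mathcal B$. In each particle, the components of $\pi^{*i},\pi^i$ on which these assignments differ are flips. Join two groups if they lie in the set $T$ of one such flip, in any particle. The resulting classes of groups are the *clusters* of $\boldsymbol\pi$.

**Theorem 4:** Under the hypotheses of Theorem 1, there are a constant $K_1$ and an event $\mathcal G'\subseteq\mathcal G$ of probability at least $1-2(nN)^{-2}$ on which the following holds. If $\boldsymbol\pi$ is optimal at $a\in\mathcal B$ with residual at most 1, then every cluster $S$ satisfies
$$w(S)\le K_1L,\qquad\sum_{j\in S}N|a_{[j]}-a^*_{[j]}|\le K_1L+|S|.$$

*Proof:*

*Step 1: A first-moment bound.* Fix a set $S$ with $|S|\le Q^{3d}$ and vectors $v_j\in\mathbb L_j$ with $|v_j|\le Q$ for $j\in S$. Put $\|v\|_1=\sum_j|v_j|$ and $\tau_j=(|v_j|+1)/N$. Define $Z(S,v)$ from two kinds of items:

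- each group $j\in S$, with value $e^{\lambda\psi_j(a_{[j]},v_j,x)}-1$;
- each outer flip with $T\subseteq S$, with value $e^{\sigma+w(P)/72}$ if it is $(a,\tau)$-active and zero otherwise.

By (G4) and Lemma 4, at most $CQ|S|\le N^{1/3}$ particles give a nonzero value. By Lemmas 1 and 3, the expected values of the outer flips sum to at most $\varepsilon\sum_j\tau_j$. Take $\varepsilon\le\lambda\gamma/4$. Lemma 4 and Corollary 1 give
$$\mathbb E[Z(S,v);\mathcal G]\le C^{|S|}\exp\big(\lambda(1-\gamma/4)\|v\|_1\big).$$
Call $(S,v)$ a *witness* if
$$Z(S,v)\ge\exp\big(\lambda\|v\|_1-3|S|+w(S)/72\big). \tag{10}$$
By Markov's inequality, this occurs together with $\mathcal G$ with probability at most
$$C^{|S|}\exp\big(-\lambda\gamma\|v\|_1/4-w(S)/72\big).$$
Even with the exponent halved, these bounds have sum at most $Cm$. To see this, sum first over $v$, which costs a factor $C^{|S|}$, and then use Lemma 1. So for a large constant $K_1$, with probability at least $1-2(nN)^{-2}$, the event $\mathcal G$ holds and every witness satisfies
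$$\|v\|_1+w(S)\le K_1L. \tag{11}$$
This is the event $\mathcal G'$.

*Step 2: Flips produce witnesses.* Given $a$ and $\boldsymbol\pi$, choose $v_j\in\mathbb L_j$ within distance 1 of $N(a-a^*)_{[j]}$. Lemma 7 gives $|v_j|\le Q$. All flips between $\boldsymbol\pi^*$ and $\boldsymbol\pi$ are $(a^*,\tau)$-active. The residual bound gives
$$|v_j|\le2+\sum_{\text{inner flips at }j}\psi_j(a^*_{[j]},v_j,x^i)+\sum_{\text{outer flips containing }j}|f_{[j]}|, \tag{12}$$
where the sums run over all particles.

Fix a group $j_0$. Let $S_h$ be the set of groups that can be reached from $j_0$ through at most $h$ flips. For $h\le2Q^2$, their centers are within $2Q^2R$ of $c_{j_0}$, so $|S_h|\le Q^{3d}$. Suppose that $h<2Q^2$ and
$$|S_{h+1}|\le(1+1/Q)|S_h|. \tag{13}$$
We claim that $S=S_{h+1}$, with the vectors $v_j$, is a witness.

Consider all flips that meet $S_h$. The outer ones connect $S$, so their weights sum to at least $w(S)$. Let $U$ be the sum of $\psi_j$ over the inner ones and of $\sigma$ over the outer ones. Sum (12) over $S_h$, and use $|v_j|\le Q$ on $S\setminus S_h$. By (5) and (13), $\|v\|_1\le U+3|S|$.

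The flips of one particle are compatible. In $Z(S,v)$, keep the terms that use all of these outer flips and any subset of the groups of these inner flips. Their sum is at least $\exp(\lambda U+w(S)/72)$. This proves (10).

*Step 3: Large clusters are impossible.* Suppose that the cluster of $j_0$ has more than $K_1L+1$ groups. Then so does $S_{h_0}$, where $h_0=\lceil K_1L\rceil+1$. Some $h\in[h_0,h_0+Q^2]$ satisfies (13), because otherwise $|S_{h_0+Q^2}|\ge2^Q>Q^{3d}$. The resulting witness has $w(S)\ge|S|-1>K_1L$, contrary to (11).

Hence the cluster equals $S_{h_0}=S_{h_0+1}$. It is itself a witness, and (11) proves the theorem. □

## VI. Polynomial Time Algorithm

The algorithm alternates between the iteration of [2] and a search for one cluster.

Let $\boldsymbol\pi$ be optimal at $a$. An *exchange* in a particle is a cycle of positions $l_1,\dots,l_q,l_{q+1}=l_1$, in which position $l_r$ takes the point currently at position $l_{r+1}$. Let $f$ be the resulting change of the ordered particle. Given a set $S$ of groups and positive integers $(t_j)_{j\in S}$, the exchange is *admissible* if its positions belong to groups in $S$ and
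$$\sum_r|\mu_{l_r}-\mu_{l_{r+1}}|^2\le K_2L,\qquad|\langle a,f\rangle|\le\frac1N\sum_lt_{j(l)}|f_l|.$$
An *$(S,t)$-move* applies a possibly empty set of disjoint admissible exchanges in each particle. These definitions do not use the true labels. The constants $K_2$ and $K_3$ are chosen below.

**Algorithm 1:** Exact MMOSPA estimate for weakly overlapping groups

1. Set $a:=a^0$.
2. Compute a labeling $\boldsymbol\pi$ that is optimal at $a$. If its residual exceeds 1, set $a:=M(\boldsymbol\pi)$ and repeat this line.
3. For every pair $(S,t)$ with $w(S)\le K_2L$ and $\sum_jt_j\le K_2L$, list the $(S,t)$-moves, stopping after $(nN)^{K_3}$ of them. Keep the resulting labelings $\boldsymbol\pi'$ with $N\|M(\boldsymbol\pi')-a\|_\infty\le K_2L$.
4. Let $\boldsymbol\pi'$ be a kept labeling of least scatter. If $V(\boldsymbol\pi')<V(\boldsymbol\pi)$, set $a:=M(\boldsymbol\pi')$ and go to line 2. Otherwise return $M(\boldsymbol\pi)$.

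The computation is aborted if it exceeds $(nN)^K$ operations.

*Proof of Theorem 1:* We work on $\mathcal G'$. The order of positions within a group is immaterial, so Lemma 6(c) lets us assume that $a^0\in\mathcal B$. By Lemma 6(a) and the test in line 3, all iterates stay in $\mathcal B$.

*Step 1: Correcting one cluster makes progress.* In line 3, let $S$ be a cluster of $\boldsymbol\pi$. Let $\boldsymbol\pi^S$ agree with $\boldsymbol\pi^*$ on the positions of $S$ and with $\boldsymbol\pi$ elsewhere. This is a labeling, because every flip lies inside $S$ or outside it. The scatter is a sum of separate terms for the $n$ positions. Therefore
$$V(\boldsymbol\pi)-V^*=\sum_{\text{clusters }S}\big(V(\boldsymbol\pi)-V(\boldsymbol\pi^S)\big). \tag{14}$$
So some cluster removes at least the fraction $1/m$ of the excess scatter.

*Step 2: The correction is a move.* Let $t_j$ be the least integer greater than $N|a_{[j]}-a^*_{[j]}|$. By Theorem 4, line 3 considers $(S,t)$ if $K_2$ is large.

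Decompose the change from $\boldsymbol\pi$ to $\boldsymbol\pi^S$ into exchanges. Each can be applied alone to $\pi^i$, or undone alone in $\pi^{*i}$. Hence $\langle a,f\rangle\le0\le\langle a^*,f\rangle$, which gives the second condition of admissibility. Consecutive positions of an exchange are both linked to the group of the point that passes between them. So the exchange lies in one flip $P$, and the sum in the first condition is at most $2w(P)\le2R\le K_2L$.

Finally, $M(\boldsymbol\pi^S)$ equals $a^*$ on $S$ and $M(\boldsymbol\pi)$ elsewhere. Thus $\boldsymbol\pi^S$ is kept if it is listed.

*Step 3: The list for this pair is complete.* Any $(S,t)$-move decomposes, in each particle, into compatible flips with support in $S$. These flips determine the move. Each is a union of admissible exchanges, so it satisfies (3) with $\tau=t/N$. By Lemma 2(b), it is $(a,t/N)$-active. For the pair from Step 2, it is therefore $(a^*,2t/N)$-active.

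For a deterministic pair $(S,t)$, define $Z'(S,t)$ by taking as items all flips with support in $S$. The value of a flip is the indicator that it is active with tolerances $2t/N$. For the pair from Step 2, the number of moves is at most $Z'(S,t)$.

Property (G4) verifies the hypothesis of Corollary 1. With Lemmas 1 and 3, we obtain
$$\mathbb E[Z'(S,t);\mathcal G]\le C^{|S|}\exp\Big(C\sum_jt_j\Big)\le e^{CK_2L}.$$
By Lemma 1, line 3 considers at most $2me^{K_2L}$ sets $S$, each with at most $2^{K_2L}$ vectors $t$. For a large constant $K_3$, Markov's inequality shows that all $Z'(S,t)$ are at most $(nN)^{K_3}$, outside a further event of probability $(nN)^{-2}$. The total failure probability is at most $3(nN)^{-2}\le1/(nN)$.

*Step 4: Correctness and runtime.* By (14), the algorithm can return only when $V(\boldsymbol\pi)=V^*$.

The value $J(a)$ never increases, and initially it is at most $CnN$. By (1), each repetition of line 2 lowers it by at least $1/N$. Each update in line 4 multiplies $J(a)-V^*$ by at most $1-1/m$. By (G6), the labeling is optimal after $\mathcal O(m(nN)^3)$ such updates.

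Line 2 solves $N$ linear assignment problems. In line 3, the sets $S$ are generated by growing trees of weight at most $K_2L$. The exchanges are generated by growing paths under the same bound. The counts in the proof of Lemma 1 apply to these partial objects as well. They are polynomial in $nN$ because $|S|\le K_2L$. Removing an exchange from a move gives another move, so backtracking lists the moves with polynomial delay. □

## VII. Locality of the Exact Estimate

*Proof of Theorem 2:* We work on $\mathcal G'$. Fix $j_0$, and let $W$ be the set of groups that are not deleted. For large $K$, it contains all groups within distance $Q^3$ of $c_{j_0}$.

The proof of Lemma 6(b) uses only (G1) and (G2), which pass to the reduced particles. So any estimate of the reduced particles can be ordered with each block within $\gamma$ of $z_{[j]}$. Extend it by $z$ to a vector $a\in\mathcal B$. Extend its labeling by the identity to a labeling $\boldsymbol\pi$.

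On each component of the pair $\pi^{*i},\pi^i$, both assignments are cheap. By Lemma 2(a) and (G1), the component has diameter at most $R$. Suppose that it contains a group farther than $R$ from all deleted groups. Then it lies in $W$, and the two assignments are optimal on it at $a^*$ and $a$. At such a group both residuals vanish, so the proofs of (8) and (12) apply.

Start from $u_j\le2N$ and iterate (8) a total of $\lceil\log_2(2N)\rceil$ times. This gives $u_j\le CL^{d+1}$ for all groups within distance $Q^3/2$ of $c_{j_0}$. Steps 2 and 3 in the proof of Theorem 4 involve only these groups, since $2Q^2R\le Q^3/2$. So the cluster $S$ of $j_0$ lies among them.

We can now replace $\boldsymbol\pi^*$ by $\boldsymbol\pi$ on $S$ in the full problem, and make the opposite replacement in the reduced problem. Neither replacement lowers the scatter, and the two changes have sum zero. So the first replacement gives a minimizing labeling with mean in $\mathcal B$. By uniqueness, this mean is $a^*$. Hence $a_{[j_0]}=a^*_{[j_0]}$. Both estimates are tame, so this block consists of their $k_{j_0}$ points nearest to $c_{j_0}$. □

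## VIII. Special Case: Gaussian Targets

For a group with one target, $F_j(b)=|b-\mathbb Ex_{[j]}|^2+\text{const}$, so (A3) only asks for a lower bound on the density near the mean. This covers the grid example of Section I. Closely spaced Gaussian pairs are covered as well.

*Corollary 2:* Fix $d$ and $0<\delta<1$. Let the targets be independent Gaussians with a common isotropic covariance, scaled to $\frac14I_d$. Let every group be a single target or a pair whose means are between $\delta$ and $1/\delta$ apart. Let $c_j$ be the average of the means in group $j$. There are $\Lambda$ and $K$, depending only on $d$ and $\delta$, such that the conclusions of Theorems 1 and 2 hold for $N\ge K(1+\log n)^K$ independent particles whenever the centers are at least $\Lambda$ apart.

*Proof:* Condition (A1) follows from $|x-\mu|^2\le2|x-\mathbb Ex|^2+2|\mathbb Ex-\mu|^2$, applied to each block.

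For a pair with means $\nu_1,\nu_2$, write $b_1-b_2=re$ with $r\ge0$ and $|e|=1$. Then
$$F_j(b)=\tfrac12|b_1+b_2-\nu_1-\nu_2|^2+\tfrac12r^2-r\,\omega(\langle e,\nu_1-\nu_2\rangle)+\text{const},$$
where $\omega(s)=\mathbb E|s+g/\sqrt2|$ for a standard normal $g$. The function $\omega$ is smooth, positive, and even, and $\omega'(s)>0$ for $s>0$.

So the only minimizers have $b_1+b_2=\nu_1+\nu_2$, $e$ parallel to $\pm(\nu_1-\nu_2)$, and $r=\omega(|\nu_1-\nu_2|)$. They are the two orderings of one pair, and the Hessian is positive definite at both. Since $F_j$ grows quadratically at infinity, compactness of $[\delta,1/\delta]$ gives (A3) with a uniform $\gamma$. □

## IX. Conclusion

For particles sampled from independent, nondegenerate groups of bounded size with Gaussian tails, a constant separation of the groups suffices to compute the exact MMOSPA estimate in polynomial time with high probability. Exchanges between groups may occur throughout the scene, but the decisions that they couple form only small clusters.

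The result is asymptotic. We have not optimized $\Lambda$ or $K$, and we make no claim of real-time performance. The algorithm does not certify its output. The proofs do not cover dependent groups, groups with several inequivalent optimal estimates, unequal weights, or fewer than polylogarithmically many particles.
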